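\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{An Eckart--Young Theorem for Predict-then-Optimize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Principal components give the rank-$k$ summary of a noisy cost vector with the least squared error. We ask which rank-$k$ summary leads to the best \emph{decision}. For Gaussian costs and any linear problem with $N$ feasible solutions, the answer is governed by one matrix $H$, a whitened cross-covariance between the data and the decisions they induce. The regret of every linear summary equals its $H$-weighted squared error up to a logarithmic factor (Theorem~\ref{thm:equiv}). Up to logarithms, the top-$k$ eigenspace of $H$ is within a factor $\min\{\sqrt k,\log N\}$ of the best rank-$k$ rule, in every dimension and without a margin or eigengap condition (Theorem~\ref{thm:ey}). A larger eigenspace is within $1+\eps$ (Theorem~\ref{thm:over}). These factors are essentially the best possible. No algorithm with polynomially many solver calls improves them by more than logarithms, and a factor $k^{1/2-\eps}$ is NP-hard for shortest paths (Theorems~\ref{thm:oracle} and~\ref{thm:np}). The equivalence with squared error extends to well-conditioned log-concave costs. It yields a convex program that allocates a simulation budget with regret within a logarithmic factor of optimal.
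\end{abstract}

\section{Introduction}

A planner who sees thousands of noisy edge costs often reduces them to a few numbers before choosing a route. Aldridge-Krawciw and Aldridge \cite{source} identify the projection that minimizes the squared error of the denoised costs. They also report that lower squared error can come with worse routes, and they list the gap between error and regret as a limitation of their theory.

For squared error, the best rank-$k$ approximation is an eigenspace, as in the theorem of Eckart and Young \cite{ey}. Regret depends on the projection through a combinatorial optimization problem, and a direction that is worthless alone can be valuable in company. This paper determines how much of the Eckart--Young theorem survives for regret.

\subsection{Problem}

Let $\Z\subset\R^d$ be a set of $N$ feasible decisions, such as the source-to-sink paths of a graph with $d$ edges. Decision $z$ costs $c^\top z$, and we see only the average $\bar y_m$ of $m$ noisy replications of $c$. A \emph{rank-$k$ rule} is any decision rule that depends on $\bar y_m$ through $k$ linear functionals. Optimizing a rank-$k$ projection of $\bar y_m$, as in \cite{source}, is one such rule.

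We want a rank-$k$ rule whose regret is within a small factor of the least possible. Since $N$ is typically exponential in $d$, we want to find it using only a solver for $\min_{z\in\Z}c^\top z$.

\subsection{Results}

Below, $H$ is the \emph{decision matrix} defined in \eqref{eq:H}, and $\ell$ is the logarithm of the ratio between the scale of the costs and the benchmark regret.

\begin{enumerate}
\item \textbf{Regret is a weighted squared error (Thm.~\ref{thm:equiv}).} For all linear summaries at once, regret and $H$-weighted squared error agree within a factor $7(\log N+\ell)$. The regret floor at rank $k$ is therefore set by the tail eigenvalues of $H$.
\item \textbf{Near-optimal projector (Thm.~\ref{thm:ey}).} The top-$k$ eigenspace of $H$ is within a factor $O(\min\{\sqrt{k\ell},\log N\}+\ell)$ of the best rank-$k$ rule.
\item \textbf{Extra rank (Thm.~\ref{thm:over}).} The top-$K$ eigenspace is within $1+O\big(\sqrt{k/\log(K/k\ell)}\big)$ of the best rank-$k$ rule.
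\item \textbf{Matching lower bounds (Thms.~\ref{thm:oracle} and~\ref{thm:np}).} With $q$ solver calls, the factor is at least of order $\min\{\sqrt{k/\log q},\ \log N/\log q\}$, even if rank $d/4$ is allowed. For shortest paths in an explicit graph, $k^{1/2-\eps}$ is NP-hard.
\item \textbf{Other priors and simulation budgets (Thm.~\ref{thm:lc}, Cor.~\ref{cor:budget}).} Result 1 holds for log-concave costs with condition number $\kappa$, at the price of a factor $\kappa$. For selecting the best of $d$ correlated normal alternatives, a convex program allocates replications with regret within $O(\log d+\ell)$ of the best single-stage allocation.
\end{enumerate}

\subsection{Related work}

\paragraph{Decision-aware dimension reduction.} Prescriptive PCA \cite{hemak} seeks a projection that preserves the quality of a downstream decision, through a distributionally robust relaxation. Sakaue and Oki \cite{sakaue} learn projections that shrink linear programs, including one based on PCA of past solutions. Bennouna et al.\ \cite{bennouna} and Ye, Amin and Ozdaglar \cite{ye} study which linear measurements recover an optimal decision exactly. We treat ranks too small for exact recovery. We know of no earlier approximation ratio against the best rank-$k$ rule for general linear problems.

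\paragraph{Predict-then-optimize.} The SPO+ loss is due to Elmachtoub and Grigas \cite{spo}. Aldridge \cite{aldridge} relates regret to the covariance between costs and optimal decisions, and Ziliaskopoulos, Vinel and Smith \cite{curv} study the curvature of regret. Our comparison is global. The error of a summary may be as large as the signal.

\paragraph{Spectral methods.} The matrix $H$ is the Hessian of a Gaussian-smoothed value function, an object used in online learning and differentiable optimization \cite{abernethy,berthet}. Its eigenvectors are the principal Hessian directions of Li \cite{li} for that function. Gradient-based dimension reduction \cite{zahm} minimizes an upper bound on an approximation error. Our contribution is the comparison with the true optimum. Lemma~\ref{lem:facet} adapts Nazarov's argument for Gaussian surface area \cite{nazarov}. The hidden-instance strategy of Theorem~\ref{thm:oracle} is familiar from oracle lower bounds for convex bodies \cite{brieden}.

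\paragraph{Simulation.} Bayesian allocation methods target the value of information \cite{chick,fpd}, which is not concave in the allocation \cite{fp}. Weighted A-optimality is the corresponding criterion for quadratic loss, and it is convex \cite{cv}. Corollary~\ref{cor:budget} shows that with weight $H$ it approximates the value-of-information problem at every budget of at least $2d$ replications.

\section{Model}
\label{sec:model}

\paragraph{Instances and noise.} Until Section~\ref{sec:lc}, $c\sim\Nor(\bar c,\Sigma_c)$, and $\bar y_m-c\sim\Nor(0,D/m)$ is independent of $c$. The matrices $\Sigma_c,D\succeq0$ are arbitrary and known. Put
\[
\Sigma_y=\Sigma_c+D/m,\qquad x=\Sigma_y^{-1/2}(\bar y_m-\bar c),\qquad W=\Sigma_c\Sigma_y^{-1/2},
\]
working on the range of $\Sigma_y$ if it is singular. Then $x$ is standard normal and $\E[c\mid\bar y_m]=\bar c+Wx$. The Bayes decision $z(x)$ minimizes $(\bar c+Wx)^\top z$, with ties broken in a fixed order. The function
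\[
f(x)=-\min_{z\in\Z}(\bar c+Wx)^\top z
\]
is convex, with subgradient $\nabla f(x)=-W^\top z(x)$.

\paragraph{Summaries.} A \emph{linear summary} is a vector $Ax+\zeta$, where $\zeta$ is independent Gaussian noise, possibly zero. The conditional mean of $x$ given the summary has law $\Nor(0,S)$ for some $0\preceq S\preceq I$. The best decision based on the summary plugs in this conditional mean. Its expected cost exceeds that of the Bayes decision by
\[
R(S)=\E f(x)-\E f(S^{1/2}x).
\]
We call $R(S)$ the \emph{regret} of the summary. By Jensen's inequality it is nonnegative and nonincreasing in $S$. Regret against the true optimum is $R(S)$ plus a nonnegative constant, so our approximation ratios hold for that notion too.

For $k$ linearly independent functionals of $\bar y_m$, the matrix $S$ is an orthogonal projector $\Pi$ of rank $k$, and the denoised cost is $\hat c_\Pi=\bar c+W\Pi x$. The least regret of any rank-$k$ rule is thus
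\[
R_k^\ast=\min\{R(\Pi):\Pi\text{ an orthogonal projector of rank }k\}.
\]

\paragraph{Decision matrix.} Define
\begin{equation}
H=\E[\nabla f(x)\,x^\top]=-W^\top\operatorname{Cov}(z(x),x).
\label{eq:H}
\end{equation}
This is the Hessian at $0$ of the convex function $y\mapsto\E f(x+y)$, so it is symmetric and positive semidefinite. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, and $\Pi_k$ projects onto $k$ leading eigenvectors. We set $\Pi_k=I$ when $k$ exceeds the dimension.

\paragraph{Scale.} Let $\Gamma=\max_{z,z'\in\Z}\|W^\top(z-z')\|$, the largest standard deviation of an estimated cost difference. Put
\[
\ell(r)=\log(e+\Gamma/r),\qquad \ell_k=\ell(R_k^\ast).
\]
Products such as $r\,\ell(r)$ are $0$ at $r=0$. The letter $C$ denotes absolute constants that may change from line to line.

\section{Results}

\subsection{From regret to weighted error}

\begin{proposition}[Exact formula for SPO+]
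\label{prop:spo}
For every projector $\Pi$, the expected SPO+ loss of $\hat c_\Pi$ against the target $\E[c\mid\bar y_m]$ is $2\tr(H(I-\Pi))$. Hence $\Pi_k$ minimizes it among rank-$k$ projectors.
\end{proposition}

SPO+ only bounds regret from above. The reverse inequality comes from a geometric lemma.

\begin{lemma}
\label{lem:facet}
Let $g$ have density $e^{-U}$, where $U$ is $C^2$ and $\nabla^2U\preceq\kappa I$. Let $B\ge0$ be a maximum of $N$ affine functions whose slopes have norm at most $\Gamma$. For every $v\ge1$,
\[
\E\ip{\nabla B(g)}{\nabla U(g)}\le4\kappa v\,\E B(g)+3\sqrt\kappa\,v\,N\Gamma e^{-v}.
\]
\end{lemma}

\begin{theorem}[Regret is a weighted squared error]
\label{thm:equiv}
For every $0\preceq S\preceq I$,
\[
R(S)\;\le\;\tr\big(H(I-S)\big)\;\le\;7\big(\log N+\ell(R(S))\big)\,R(S).
\]
\end{theorem}

The middle term is the mean squared error of estimating $x$ from the summary, measured in the quadratic form $H$. The same $H$ serves every summary.

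\subsection{The near-optimal projector}

For paths, $\log N$ can be as large as the number of edges. Then the weighted error can badly overstate the regret. Two further lemmas show that it is still a reliable guide for comparing summaries of low rank. Neither involves $N$ or $d$.

\begin{lemma}[A good summary leaves little weight in any small subspace]
\label{lem:quad}
Let $T=I-S$ and $\ell=\ell(R(S))$. For every $A\succeq0$,
\[
\tr\big(HT^{1/2}AT^{1/2}\big)\le8\big(\|A\|_F\sqrt\ell+\|A\|\,\ell\big)R(S).
\]
In particular, $\tr(H\Delta)\le8(\sqrt{j\ell}+\ell)R(S)$ whenever $0\preceq\Delta\preceq T$ and $\operatorname{rank}\Delta\le j$.
\end{lemma}

\begin{lemma}[A small subspace of little weight can be dropped]
\label{lem:drop}
Let $0\preceq S\preceq S'\preceq I$ with $\operatorname{rank}(S'-S)\le k$. For every $t\ge1$,
\[
R(S)\le\Big(1+\frac{\sqrt k}{t}\Big)R(S')+Ce^{2t^2}\tr\big(H(S'-S)\big).
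\]
\end{lemma}

\begin{theorem}[Eckart--Young for regret]
\label{thm:ey}
For every $k\ge1$,
\begin{equation}
R(\Pi_k)\;\le\;C\Big(\min\big\{\sqrt{k\ell_k},\ \log N\big\}+\ell_k\Big)\,R_k^\ast .
\label{eq:ey}
\end{equation}
More generally, if $S$ and $S^\ast$ have rank at most $k$ and $\ell=\ell(R(S^\ast))$, then
\begin{equation}
R(S)\le C\Big(\min\big\{\sqrt{k\ell},\log N\big\}+\ell\Big)R(S^\ast)+C\Big(\tr\big(H(S^\ast-S)\big)\Big)_+ .
\label{eq:compare}
\end{equation}
\end{theorem}

One eigendecomposition therefore serves all ranks. Inequality \eqref{eq:compare} also covers restricted families. For instance, if only $k$ individual edges may be read, the $k$ edges that maximize $\tr(HS)$ are within the same factor of the best $k$ edges.

\begin{corollary}[Regret floor]
\label{cor:floor}
\[
\max\Bigg\{\frac{\sum_{j>k}\lambda_j}{7(\log N+\ell_k)},\ \frac{\big(\sum_{j>k}\lambda_j^2\big)^{1/2}}{16\,\ell_k}\Bigg\}\;\le\;R_k^\ast\;\le\;\sum_{j>k}\lambda_j .
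\]
Moreover, $R_k^\ast=0$ if and only if $\operatorname{rank}H\le k$.
\end{corollary}

This is the counterpart for regret of the error floor $\sum_{j>k}\lambda_j(\Sigma_c)$ in \cite{source}.

\subsection{Spending extra rank}

\begin{theorem}[Extra rank]
\label{thm:over}
Suppose $R_k^\ast>0$. If $t\ge1$ and $K\ge Ce^{5t^2}k\ell_k$, then
\[
R(\Pi_K)\le\Big(1+\frac{2\sqrt k}{t}\Big)R_k^\ast .
\]
\end{theorem}

Rank $O(k\ell_k)$ gives the factor $1+2\sqrt k$. Rank $e^{O(k/\eps^2)}\ell_k$ gives $1+\eps$. These ranks do not otherwise depend on the size of the problem.

\subsection{Lower bounds}

A \emph{solver call} submits any cost vector and receives an optimal element of $\Z$. Both lower bounds hold with $D=0$. They allow extra rank and an additive error of $\Gamma$, which exceeds the sampling error in Section~\ref{sec:comp} once the sample is of polynomial size.

\begin{theorem}[Solver calls]
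\label{thm:oracle}
There are absolute constants $c_0,C_0>0$ with the following property. Let $4k\le d\le q$, and suppose that
\[
\alpha:=\min\Big\{\sqrt{k/\log q},\ \log N/\log q\Big\}\ge C_0 .
\]
Consider any randomized algorithm that makes at most $q$ solver calls and returns a projector $\hat\Pi$ of rank at most $d/4$. There is a set $\Z\subset\R^d$ of at most $N$ points such that, for $c\sim\Nor(0,I_d)$,
\[
\E R(\hat\Pi)\ge c_0\,\alpha\,R_k^\ast+\Gamma .
\]
\end{theorem}

So both terms of the minimum in \eqref{eq:ey} are necessary up to logarithms. Taking $d=4K$, $q$ polynomial in $K$, and $N$ large shows that the order $\sqrt{k/\log K}$ in Theorem~\ref{thm:over} is necessary as well.

\begin{theorem}[Shortest paths]
\label{thm:np}
Fix $\eps\in(0,1/2]$ and $\gamma\ge1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm takes an integer $k$ and a series--parallel network with Gaussian edge costs, and always returns at most $\gamma k$ linear functionals with regret at most $k^{1/2-\eps}R_k^\ast+\Gamma$.
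\end{theorem}

\subsection{Non-Gaussian costs and replication budgets}
\label{sec:lc}

Now let the \emph{true} cost be $c=\bar c+Wx$, where $W$ is any matrix and $x$ has density $e^{-V}$. Assume that $V$ is $C^2$ and $I\preceq\nabla^2V\preceq\kappa I$. Every Gaussian cost has this form with $\kappa=1$. Define $f$ and $\Gamma$ as before, and let $H=\E[\nabla f(x)\nabla V(x)^\top]$. This is again the Hessian at $0$ of $y\mapsto\E f(x+y)$.

\begin{theorem}[Log-concave costs]
\label{thm:lc}
Take any linear summary $Ax+\zeta$. Let $R$ be the regret of the best decision based on it, measured against the true optimum. Let $S$ be the matrix that the summary would have if $x$ were standard normal. Then
\[
R\;\le\;\tr\big(H(I-S)\big)\;\le\;7\kappa\big(\log N+\ell(R)\big)R .
\]
\end{theorem}

Taking $k$ functionals of $\bar y_m$ gives $S=G^\top\Pi G$, with $G=(WW^\top+D/m)^{-1/2}W$. So the top-$k$ eigenspace of $GHG^\top$ gives a rank-$k$ summary that is optimal up to this factor. The theorem also says how to spend simulation effort.

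\begin{corollary}[Allocating replications]
\label{cor:budget}
Suppose edge $e$ is simulated $m_e$ times with independent $\Nor(0,D_{ee})$ errors, where $D_{ee}>0$, subject to $\sum_em_e\le m_{\rm tot}$ with $m_{\rm tot}\ge2d$. Let $R^\ast$ be the least regret of any allocation fixed in advance. Let $\hat m$ minimize the convex function
\[
J(m)=\tr\Big[H\big(I+W^\top\diag(m_e/D_{ee})\,W\big)^{-1}\Big]
\]
over real $m\ge0$ within the budget. Then the allocation $\lceil\hat m_e/2\rceil$ is within the budget and has regret at most $14\kappa(\log N+\ell(R^\ast))R^\ast$.
\end{corollary}

Selecting the best of $d$ alternatives is the case $\Z=\{e_1,\dots,e_d\}$, where $N=d$.

\section{Computation}
\label{sec:comp}

In the model of Section~\ref{sec:model}, $H$ can be estimated without observing a true cost. Whiten $n$ independent past instances to obtain $x_1,\dots,x_n$, and solve each one. Let $\hat H$ be the symmetric part of
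\[
-\frac1n\sum_{i=1}^nW^\top\big(z(x_i)-z(0)\big)x_i^\top ,
\]
and let $\hat\Pi_k$ project onto its top $k$ eigenvectors. This takes $n+1$ solver calls and $O(nd^2+d^3)$ further operations.

\begin{proposition}[Learned projector]
\label{prop:learned}
$\E R(\hat\Pi_k)$ obeys \eqref{eq:ey} with the extra term $C\Gamma\sqrt{kd/n}$. Likewise, $\E R(\hat\Pi_K)$ obeys Theorem~\ref{thm:over} with the extra term $CK\Gamma\sqrt{d/n}$.
\end{proposition}

\section{Examples}

\paragraph{PCA of costs has no finite ratio.} Take two paths that share an edge, with independent edge costs and $D=\sigma^2I$. If the shared edge has the largest variance, rank-one PCA keeps that edge and has positive regret. The estimated cost difference of the two paths is a single functional, so $R_1^\ast=0$.

\paragraph{PCA of decisions fails too.} Put two binary choices in series. The first is between costs $0$ and $w(a-x_1)$, and the second is between $x_2$ and $-x_2$. Then $f(x)=w(x_1-a)_++|x_2|$. Write $\phi$ for the normal density and $p=\Pr(x_1>a)$. We have
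\[
\operatorname{Cov}(\nabla f)=\diag\big(w^2p(1-p),\,1\big),\qquad H=\diag\big(w\phi(a),\,\sqrt{2/\pi}\big).
\]
Take $w=2/\sqrt p$ and $a$ large. The leading direction of $\operatorname{Cov}(\nabla f)$ is $x_1$, with regret $\sqrt{2/\pi}$. The leading direction of $H$ is $x_2$, with regret at most $2\sqrt p$.

\paragraph{The term $\ell_k$ is needed for $\Pi_k$.} In the same network take $w=1/\phi(a)$. Now $H$ selects $x_1$, while selecting $x_2$ has regret at most $1/a^2$. The ratio is at least of order $a^2\asymp\log\Gamma$.

\section{Discussion and Limitations}

Squared error and regret disagree for two reasons. The first is that ordinary squared error uses the wrong weights, and $H$ corrects this. The second is that a decision which is almost never optimal may be nearly optimal and need far less information. Such a decision leaves little trace in $H$. Theorem~\ref{thm:ey} bounds the resulting loss, and Theorem~\ref{thm:oracle} shows that other methods cannot find such decisions efficiently either.

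The model parameters are assumed known, and the noise is additive and Gaussian. The multiplicative uniform noise in the experiments of \cite{source} is not covered. The bounds that are free of $N$ are proved only for Gaussian costs. All benchmarks are nonadaptive, and sequential sampling can do better. At rank exactly $k$, a logarithmic gap remains between the upper and lower bounds. We report no experiments.

\section{Conclusions}

\begin{enumerate}
\item One quadratic form measures the regret of every linear summary up to a factor $O(\log N+\ell)$.
\item Its leading eigenspace solves the rank-$k$ regret problem within $\min\{\sqrt k,\log N\}$, up to logarithms, and polynomially many solver calls cannot do substantially better.
\item The same form reduces single-stage allocation of replications to a convex program with a provable approximation ratio.
\end{enumerate}

\appendix

\section{Proofs}

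We use three standard facts \cite{blm}. An $L$-Lipschitz function of a standard normal vector has variance at most $L^2$. It exceeds its mean by $Lt$ with probability at most $e^{-t^2/2}$. The expected maximum of $M$ such functions exceeds their largest mean by at most $L\sqrt{2\log M}$.

Given $S$, put $T=I-S$ and write $x=u+T^{1/2}g$, with $u\sim\Nor(0,S)$ and $g\sim\Nor(0,I)$ independent. Let
\begin{equation}
B_u(g)=f(u+T^{1/2}g)-f(u)-\ip{\nabla f(u)}{T^{1/2}g}.
\label{eq:B}
\end{equation}
This is a maximum of $N$ affine functions of $g$ with slopes of norm at most $\Gamma$. It is nonnegative, it vanishes at $0$, and $\E B_u(g)=R(S)$. Since $\E[g\mid u]=0$ and $\E[g\mid x]=T^{1/2}x$, every symmetric $A$ satisfies
\begin{equation}
\E\ip{\nabla B_u(g)}{Ag}=\E\ip{\nabla f(x)}{T^{1/2}Ag}=\tr\big(HT^{1/2}AT^{1/2}\big).
\label{eq:id}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:spo}]
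Let $\tilde c=\bar c+Wx$. By definition \cite{spo}, the loss is
\[
\max_{z\in\Z}(\tilde c-2\hat c_\Pi)^\top z+(2\hat c_\Pi-\tilde c)^\top z(x)
=f\big((2\Pi-I)x\big)-f(x)+2\ip{\nabla f(x)}{(I-\Pi)x}.
\]
The matrix $2\Pi-I$ is orthogonal, so the first two terms cancel in expectation. The last has mean $2\tr(H(I-\Pi))$. Ky Fan's principle identifies the minimizer.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:facet}]
Fix a unit vector $\theta$. The curvature bound gives
\begin{equation}
U(g+t\theta)\le U(g)+t\,\partial_\theta U(g)+\kappa t^2/2\qquad(t\in\R).
\label{eq:smooth}
\end{equation}
Since $e^{-U(\cdot+t\theta)}$ integrates to one, $\E e^{-t\partial_\theta U}\le e^{\kappa t^2/2}$. Hence $\Pr(\partial_\theta U>s)\le e^{-s^2/2\kappa}$ for $s>0$. With $b=\sqrt{2\kappa v}$,
\begin{equation}
\E[\partial_\theta U;\ \partial_\theta U>b]\le(b+\kappa/b)e^{-v}\le3\sqrt\kappa\,ve^{-v}.
\label{eq:tail}
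\end{equation}

Remove repeated affine functions. Let $\mathcal C_j$ be the open set where the $j$th one is strictly largest. These cells cover the space up to a null set, and cells with zero slope contribute nothing. Write the other slopes as $\sigma_j\theta_j$, with $\|\theta_j\|=1$ and $0<\sigma_j\le\Gamma$. By \eqref{eq:tail},
\begin{equation}
\E\ip{\nabla B}{\nabla U}\le b\sum_j\sigma_j\Pr\big(g\in\mathcal C_j,\ \partial_{\theta_j}U\le b\big)+3\sqrt\kappa\,vN\Gamma e^{-v}.
\label{eq:split}
\end{equation}
Let $F_j(s)=\mathcal C_j\cap\{B=s\}\cap\{\partial_{\theta_j}U\le b\}$, a subset of a hyperplane normal to $\theta_j$. By Fubini's theorem, the sum in \eqref{eq:split} equals
\[
\int_0^\infty\sum_j\int_{F_j(s)}e^{-U}\;ds,
\]
where the inner integral is with respect to surface measure.

Fix $s>0$. If $y\in F_j(s)$ and $t>0$, then $B(y+t\theta_j)>s$, and $y$ is the point of the convex set $\{B\le s\}$ nearest to $y+t\theta_j$. So the half-cylinders $F_j(s)+(0,\infty)\theta_j$ are disjoint subsets of $\{B>s\}$. By \eqref{eq:smooth} and the usual lower bound on Mills' ratio,
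\[
\int_0^\infty e^{-U(y+t\theta_j)}dt\ge e^{-U(y)}\int_0^\infty e^{-bt-\kappa t^2/2}dt\ge\frac{e^{-U(y)}}{b+\sqrt\kappa}.
\]
Thus $\sum_j\int_{F_j(s)}e^{-U}\le(b+\sqrt\kappa)\Pr(B>s)$. Integrating over $s$ bounds the first term of \eqref{eq:split} by $b(b+\sqrt\kappa)\,\E B\le4\kappa v\,\E B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
By \eqref{eq:id} with $A=I$, we have $\tr(HT)=\E\ip{\nabla B_u(g)}{g}$. Convexity and $B_u(0)=0$ give $B_u(g)\le\ip{\nabla B_u(g)}{g}$, which is the first inequality. Lemma~\ref{lem:facet} with $\kappa=1$, applied conditionally on $u$, gives
\[
\tr(HT)\le4vR(S)+3vN\Gamma e^{-v}.
\]
Take $v=\log N+\ell(R(S))$, so that $N\Gamma e^{-v}\le R(S)$. If $R(S)=0$, let $v\to\infty$ instead.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
Write $R=R(S)$ and $Q=g^\top Ag-\tr A$. By \eqref{eq:id} and Gaussian integration by parts, the left side equals $\E[B_u(g)Q]$. If $R=0$, then $B_u(g)=0$ almost surely and we are done. So assume $R>0$ and $A\ne0$.

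Laurent and Massart \cite[Lemma~1]{lm} show that $\Pr(Q\ge\psi(v))\le e^{-v}$ for $v>0$, where $\psi(v)=2\|A\|_F\sqrt v+2\|A\|v$. Let $Y=(Q-\psi(2\ell))_+$. Since $\psi'\le3\|A\|_F$ on $[2\ell,\infty)$, we have $\Pr(Y>3\|A\|_Fs)\le e^{-2\ell-s}$. Hence $(\E Y^2)^{1/2}\le5\|A\|_Fe^{-\ell}$.

Given $u$, the variance of $B_u(g)$ is at most $\Gamma^2$, and $Y$ is independent of $u$. Therefore
\[
\E[B_u(g)Y]\le(R+\Gamma)(\E Y^2)^{1/2}\le5\|A\|_FR .
\]
As $B_u\ge0$, it follows that $\E[B_u(g)Q]\le\psi(2\ell)R+5\|A\|_FR$. This proves the first claim.

For the second, write $\Delta=T^{1/2}AT^{1/2}$ with $0\preceq A\preceq I$ and $\operatorname{rank}A\le j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drop}]
We reduce the claim to one dimension. Write $S'-S=EE^\top$, where $E$ has $k$ columns. Represent $x=u+\rho E\theta+r$ with independent $u\sim\Nor(0,S)$, $r\sim\Nor(0,I-S')$, $\theta$ uniform on the unit sphere of $\R^k$, and $\rho\sim\chi_k$. Define
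\[
\varphi(s)=\E f(u+sE\theta),\qquad\Phi(s)=\E f(u+sE\theta+r).
\]
Both are even and convex, hence nondecreasing on $[0,\infty)$. Jensen's inequality gives $\varphi\le\Phi$. With $\Phi'$ the right derivative,
\[
R(S)=\E\Phi(\rho)-\varphi(0),\qquad R(S')=\E[\Phi(\rho)-\varphi(\rho)],\qquad
\tau:=\tr\big(H(S'-S)\big)=\E[\rho\Phi'(\rho)].
\]
For the last identity, differentiate $\E\Phi(s\rho)$ at $s=1$. This gives $\E\ip{\nabla f(x)}{\rho E\theta}$, and $\E[\rho E\theta\mid x]=(S'-S)x$.

Let $b=\sqrt k+t$. On $[0,b]$, the function $\varphi$ lies below its chord and $\Phi$ lies above its tangent at $b$. Since $\varphi(b)\le\Phi(b)$,
\[
\varphi(s)\le\Phi(b)-(1-s/b)\big(\Phi(b)-\varphi(0)\big),\qquad
\Phi(s)\ge\Phi(b)-(1-s/b)\,b\Phi'(b).
\]
Put $\Lambda=\Phi(b)-\varphi(0)-b\Phi'(b)$. Then $\Phi(s)-\varphi(s)\ge(1-s/b)_+\Lambda$ for all $s\ge0$. Also $\E(1-\rho/b)_+\ge1-\sqrt k/b=t/b$. Hence $\Lambda\le(1+\sqrt k/t)R(S')$.

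Now $R(S)=\Lambda+b\Phi'(b)+\E\Phi(\rho)-\Phi(b)$. Since $s\Phi'(s)$ is nonnegative and nondecreasing on $[0,\infty)$, we have $b\Phi'(b)\le\tau/\Pr(\rho\ge b)$. Further, $\E\Phi(\rho)-\Phi(b)\le\E\Phi(\rho)-\Phi(0)\le\tau$.

It remains to bound $\Pr(\rho\ge b)$ from below. By Stirling's formula, the density of $\chi_k$ at $\sqrt k$ is at least $e^{-1/6}/\sqrt\pi$. Its logarithmic derivative at $\sqrt k+s$, for $s\ge0$, is $(k-1)/(\sqrt k+s)-\sqrt k-s\ge-2s-1$. So
\[
\Pr(\rho\ge b)\ge\frac{e^{-1/6}}{\sqrt\pi}\int_t^\infty e^{-s^2-s}ds\ge e^{-2t^2}/C .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ey}]
Let $\delta=\tr(H(S^\ast-S))$. Theorem~\ref{thm:equiv} gives
\[
R(S)\le\tr(H(I-S^\ast))+\delta\le7(\log N+\ell)R(S^\ast)+\delta .
\]
For the other branch, let $S'$ project onto the sum of the ranges of $S$ and $S^\ast$. Then $S'-S$ and $S'-S^\ast$ are positive semidefinite, of rank at most $2k$. Lemma~\ref{lem:drop} with $t=1$, together with $R(S')\le R(S^\ast)$, gives
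\[
R(S)\le(1+\sqrt{2k})R(S^\ast)+C\big[\tr(H(S'-S^\ast))+\delta\big].
\]
Since $S'-S^\ast\preceq I-S^\ast$, Lemma~\ref{lem:quad} bounds the trace by $8(\sqrt{2k\ell}+\ell)R(S^\ast)$. This proves \eqref{eq:compare}. For \eqref{eq:ey}, take $S=\Pi_k$ and let $S^\ast$ be an optimal rank-$k$ projector $\Pi^\ast$. Then $\delta\le0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:floor}]
Theorem~\ref{thm:equiv} gives
\[
R_k^\ast\le R(\Pi_k)\le\sum_{j>k}\lambda_j\le\tr(H(I-\Pi^\ast))\le7(\log N+\ell_k)R_k^\ast .
\]
This also proves the last assertion. Next apply Lemma~\ref{lem:quad} with $T=I-\Pi^\ast$ and $A=THT$. It gives $\|A\|_F^2\le16\,\ell_k\|A\|_FR_k^\ast$. By Cauchy interlacing, $\|A\|_F^2\ge\sum_{j>k}\lambda_j^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:over}]
We may assume that $K$ is smaller than the dimension. The hypothesis ensures $K\ge2k\ell_k$. The space $\operatorname{range}\Pi_K\cap\ker\Pi^\ast$ has dimension $j\ge K/2$. Lemma~\ref{lem:quad}, applied to the projector onto this space with $S=\Pi^\ast$, gives $j\lambda_K\le8(\sqrt{j\ell_k}+\ell_k)R_k^\ast$. Hence
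\[
\lambda_K\le C\sqrt{\ell_k/K}\,R_k^\ast .
\]
Let $S'$ project onto $\operatorname{range}\Pi_K+\operatorname{range}\Pi^\ast$. Then $S'-\Pi_K$ is a projector of rank at most $k$, orthogonal to $\Pi_K$. So $\tr(H(S'-\Pi_K))\le k\lambda_K$. By Lemma~\ref{lem:drop},
\[
R(\Pi_K)\le\Big(1+\frac{\sqrt k}{t}+Ce^{2t^2}k\sqrt{\ell_k/K}\Big)R_k^\ast .
\]
The third term is at most $\sqrt k/t$ once $K\ge C^2t^2e^{4t^2}k\ell_k$, and $t^2\le e^{t^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
We combine a visible family of decisions with a slightly worse family that lies in a hidden $k$-dimensional subspace. Set
\[
M=\lfloor q^\alpha/2\rfloor,\qquad a=\sqrt{2\log M},\qquad\eps=C_1/\alpha .
\]
Choose first $C_1$ and then $C_0$ large. The definition of $\alpha$ gives
\[
2M\le N,\quad k^{-1/2}\le\eps\le\tfrac1{100},\quad\eps^2k\ge C_1^2\log q,\quad M^\eps\ge q^{C_1/2},\quad C_0\log d\le a^2\le2k/C_0 .
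\]

\emph{Step 1: the visible family.} We claim that there are $v_1,\dots,v_M$ of norm at most $2\sqrt d$ such that $h_0(y)=\max_j\ip{v_j}{y}$ satisfies
\begin{enumerate}
\item[(i)] $h_0(y)\ge(1-\eps)a\|y\|$ for all $y$;
\item[(ii)] $\E h_0(x)\le(1+\eps)a\sqrt d$;
\item[(iii)] $\E h_0(\Pi x)\le\frac34a\sqrt d$ for every projector $\Pi$ of rank at most $d/4$.
\end{enumerate}
Draw the $v_j$ independently from $\Nor(0,I_d)$. The norm bound fails with probability at most $Me^{-d/2}$. The quantity in (ii) is nonnegative with mean at most $a\sqrt d$. By Markov's inequality, (ii) holds with probability at least $\eps/2$.

For unit $\theta$, the halfspace $\{\ip{\cdot}{\theta}\ge(1-\eps)a\}$ has Gaussian mass $p\ge M^{\eps-1}/(6a)$, so $Mp\ge q^4$. By the $\eps$-net theorem \cite{behw}, the sample misses some halfspace of mass at least $p$ with probability at most $4(2M)^{d+1}2^{-Mp/2}\le e^{-d}$. Otherwise (i) holds.

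For (iii), let $G$ be a $25d\times d$ standard Gaussian matrix. The function $\sup_\Pi\|G\Pi\|_F$ is $1$-Lipschitz, with mean at most $\frac12\sqrt d\,\E\|G\|\le3d$. It exceeds $\sqrt{12.5}\,d$ with probability at most $e^{-d^2/8}$. Take a union bound over the at most $M^{25d}$ choices of $25d$ of the vectors. Except with probability $e^{-d^2/16}$, every $\Pi$ has fewer than $25d$ indices with $\|\Pi v_j\|^2>d/2$. Treating these indices and the others separately,
\[
\E h_0(\Pi x)\le2\sqrt d\,\sqrt{2\log(25d)}+\sqrt{d/2}\,\sqrt{2\log(M+1)}\le\tfrac34a\sqrt d .
\]
The three failure probabilities sum to less than $\eps/2$, which proves the claim. Fix such $v_j$.

\emph{Step 2: the hidden family.} Let $P$ be a uniformly random rank-$k$ projector. Given $P$, draw $w_1,\dots,w_M$ independently from $\Nor(0,(d/k)P)$. Let $\Z$ consist of the points $-v_j$ and $-(1-4\eps)w_j$. Then $f=\max(h_0,h_1)$, where $h_1(y)=(1-4\eps)\max_j\ip{w_j}{y}$.

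Fix a unit vector $y$, and let $s^2=(d/k)\|Py\|^2$. Then $\E s^2=1$ and $\Pr(s>1+\eps)\le e^{-\eps^2k/C}$ \cite{dg}. Given $P$, the $\ip{w_j}{y}$ are independent $\Nor(0,s^2)$. Since $(1-4\eps)(1+\eps)^2<1-\eps$, property (i) gives
\begin{equation}
\Pr\big(h_1(y)\ge h_0(y)\big)\le e^{-\eps^2k/C}+M^{-2\eps}\le q^{-4}.
\label{eq:hidden}
\end{equation}
Also $\E h_1(y)_+^2\le2\log M+2\le4a^2$. By Cauchy--Schwarz and homogeneity, every fixed $y$ satisfies
\begin{equation}
\E f(y)\le h_0(y)+2aq^{-2}\|y\|\le h_0(y)+\eps a\|y\| .
\label{eq:favg}
\end{equation}

\emph{Step 3: the optimum.} From now on, expectations include the hidden family. By (ii) and \eqref{eq:favg}, $\E f(x)\le(1+2\eps)a\sqrt d$. The maximum of $M$ independent standard normals is below $(1-\eps)a$ with probability at most $e^{-Mp}$, and its negative part has mean at most $2^{1-M}$. So its mean is at least $(1-2\eps)a$. Moreover $\E\|Px\|\ge\sqrt{k-1}\ge(1-\eps)\sqrt k$. Hence $\E f(Px)\ge\E h_1(Px)\ge(1-7\eps)a\sqrt d$, and
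\[
\E R_k^\ast\le\E R(P)\le9\eps a\sqrt d .
\]

\emph{Step 4: the algorithm.} Let the solver break ties in favor of the visible family. Run the algorithm on the visible family alone. Its queries and its output $\Pi_0$ are independent of the hidden family. By \eqref{eq:hidden}, with probability at least $1-q^{-3}$ the run on $\Z$ with the same random seed is identical.

For every hidden family, the average of $f(x)$ over $x$ is at least $(1-2\eps)a\sqrt d$ by (i), and the average of $f(\Pi_0x)$ is nonnegative. Using (iii) and \eqref{eq:favg},
\[
\E R(\hat\Pi)\ge(1-q^{-3})(1-2\eps)a\sqrt d-\big(\tfrac34+\eps\big)a\sqrt d\ge a\sqrt d/5 .
\]
Finally, $\E\Gamma\le2\big(2\sqrt d+\sqrt{d/k}\,(\sqrt k+a)\big)\le8\sqrt d\le a\sqrt d/10$. Thus
\[
\E\big[R(\hat\Pi)-\Gamma-R_k^\ast/(90\eps)\big]\ge0 .
\]
Some choice of the hidden family attains this inequality, with $c_0=1/(90C_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
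Minimum set cover is NP-hard to approximate within any constant factor \cite{ds}. Take nonempty sets $A_1,\dots,A_q$ that cover $\{1,\dots,p\}$, and let $b=(10pq)^{\lceil2/\eps\rceil}$. To each set attach an independent block $x_j\sim\Nor(0,I_b)$.

The network has $p$ stages in series. Stage $e$ has one parallel branch for each $j$ with $e\in A_j$. That branch consists of $b$ pairs of parallel edges in series, and the $i$th pair has costs $\pm x_{ji}$. All paths have $pb$ edges, so a common constant may be added to the costs without effect. Then
\[
f(x)=\sum_{e=1}^pf_e(x),\qquad f_e(x)=\max_{j:\,e\in A_j}\|x_j\|_1,\qquad\Gamma\le2p\sqrt b .
\]
Let $\beta=\sqrt{2/\pi}$. For a projector $\Pi$, let $r_j$ be the average of its diagonal entries in block $j$. The function $\|(\Pi x)_j\|_1$ is $\sqrt b$-Lipschitz, with mean at most $\beta b\sqrt{r_j}$. Hence
\begin{equation}
\E f_e(\Pi x)\le\beta b\max_{j:\,e\in A_j}\sqrt{r_j}+\sqrt{2b\log q}.
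\label{eq:stage}
\end{equation}

Let $s$ be the size of a smallest cover, and put $k=sb$. Keeping the blocks of that cover gives every stage a mean value of at least $\beta b$. With \eqref{eq:stage} for $\Pi=I$, this shows $R_k^\ast\le p\sqrt{2b\log q}$. The assumed algorithm therefore returns a projector $\Pi$ of rank at most $\gamma sb$ with
\[
R(\Pi)\le b^{1-\eps}p\sqrt{2q\log q}+2p\sqrt b<b/5 .
\]
At most $2\gamma s$ sets have $r_j\ge1/2$. If they missed an element $e$, then by \eqref{eq:stage} stage $e$ alone would contribute at least
\[
\beta b(1-2^{-1/2})-\sqrt{2b\log q}\ge b/5
\]
to $R(\Pi)$. The other stages contribute nonnegative amounts, so this is impossible. These sets are therefore a cover. Trying every $s\le q$ gives a polynomial-time $2\gamma$-approximation for set cover.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lc}]
A summary consists of exact linear constraints and nondegenerate Gaussian observations. So the posterior lives on a translate of a fixed subspace $F$. There its density is proportional to $\exp(-V(x)-\frac12x^\top Mx+\text{a linear term})$, for a fixed $M\succeq0$. The matrix $T=I-S$ vanishes on $F^\perp$, and on $F$ it is the inverse of the compression of $I+M$.

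Write $x=u+T^{1/2}g$, where $u$ is the posterior mean and $g\in F$. Given the summary, $g$ is centered with a density $e^{-U}$ on $F$. The Hessian $\nabla^2U=T^{1/2}(\nabla^2V+M)T^{1/2}$ lies between $I$ and $\kappa I$ on $F$. Define $B_u$ by \eqref{eq:B}, so that $\E B_u(g)=R$. We claim that
\begin{equation}
\E\ip{\nabla B_u(g)}{g}\le\E\ip{\nabla B_u(g)}{\nabla U(g)}=\tr(HT).
\label{eq:stein}
\end{equation}
Both $g$ and $\nabla U(g)$ are conditionally centered, so we may replace $B_u$ by $h(g)=f(u+T^{1/2}g)$. All three expressions involve $f$ only through $\nabla f(x)$, and $x$ has a density. By mollification and dominated convergence, we may assume that $f$ is smooth and convex with bounded first and second derivatives. Integration by parts then shows that the second and third expressions both equal $\E\tr\nabla^2h=\E\tr(T\nabla^2f(x))$.

The inequality is a bound on a Stein kernel; compare \cite{fathi}. Condition on the summary. Since $\nabla^2U\succeq I$, Caffarelli's theorem \cite{caff} represents $g$ as $\Psi(\xi)$, with $\xi$ standard normal and $\Psi$ $1$-Lipschitz. Let $\xi_t$ be a standard normal vector with correlation $t$ to $\xi$. The Gaussian covariance identity gives
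\[
\E\ip{\nabla h(g)}{g}=\int_0^1\E\tr\Big[\nabla^2h(g)\,\nabla\Psi(\xi)\,\nabla\Psi(\xi_t)^\top\Big]dt\le\E\tr\nabla^2h(g),
\]
because $\nabla^2h\succeq0$ and both Jacobians have operator norm at most one. This proves \eqref{eq:stein}.

Now $B_u(g)\le\ip{\nabla B_u(g)}{g}$ gives $R\le\tr(HT)$. Lemma~\ref{lem:facet}, applied conditionally with $v=\log N+\ell(R)$, gives the other inequality as in Theorem~\ref{thm:equiv}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
An allocation $m$ is a linear summary with $\tr(H(I-S))=J(m)$. The function $J$ is convex because $H\succeq0$ and matrix inversion is operator convex. The rounded allocation uses at most $m_{\rm tot}/2+d\le m_{\rm tot}$ replications. Since $(I+M/2)^{-1}\preceq2(I+M)^{-1}$ for $M\succeq0$, its objective is at most $2J(\hat m)$. That is at most twice the objective of the optimal allocation. Apply the first inequality of Theorem~\ref{thm:lc} to the rounded allocation and the second to the optimal one.
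\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:learned}]
The summands are independent, have mean $H$, and have squared Frobenius norm at most $\Gamma^2\|x_i\|^2$. So $\eta=\|\hat H-H\|_F$ satisfies $\E\eta\le\Gamma\sqrt{d/n}$. Since $\hat\Pi_k$ maximizes $\tr(\hat H\Pi)$,
\[
\tr\big(H(\Pi^\ast-\hat\Pi_k)\big)\le\tr\big((H-\hat H)(\Pi^\ast-\hat\Pi_k)\big)\le\sqrt{2k}\,\eta .
\]
The first claim follows from \eqref{eq:compare}.

By Weyl's inequality, $\theta^\top H\theta\le\lambda_K+2\eta$ for unit $\theta\in\ker\hat\Pi_K$. Repeating the proof of Theorem~\ref{thm:over} with $\hat\Pi_K$ in the definition of $S'$ therefore adds at most $Ce^{2t^2}k\eta\le CK\eta$.
\end{proof}

\end{document}
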